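# The Sensor Noise Threshold for Reinforcement Learning with Latent Variable Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the state is observed exactly, latent variable and low-rank dynamics can be learned at a cost independent of the state dimension. Guarantees for noisy observations assume that the sensor has a bounded inverse or that the state is decodable. Gaussian sensors ensure neither. We determine how much Gaussian sensor noise can be tolerated without these assumptions. For states in $\mathbb R^d$, process noise of scale $\sigma$ and sensor noise of scale $\tau\le\sigma$, polynomial sample complexity is possible if and only if
$$\tau/\sigma=O\big((\log d/d)^{1/4}\big).$$
Up to polynomial factors, the cost of the sensor is $\exp(\Theta(d\tau^4/\sigma^4))$ until it reaches the cost of trying every action sequence. The upper bound combines the linear representation of latent variable models with a dimension-free deconvolution. The lower bound needs only a binary latent variable and smooth dynamics.

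## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on structure in the dynamics. In a low-rank Markov decision process (MDP), the sample complexity depends on the rank and on the model class, but not on the state dimension (Agarwal et al., 2020; Uehara et al., 2022a). Ren et al. (2023) extended this to latent variable models. They treat the conditional law of the latent variable as a linear, possibly infinite-dimensional, feature. These results assume that the agent sees the state.

Physical states are measured with noise, which makes the problem a partially observable MDP (POMDP). General POMDPs require exponentially many episodes (Krishnamurthy et al., 2016). Polynomial bounds for low-rank POMDPs therefore assume that the state distribution can be stably recovered from future observations (Wang et al., 2022; Uehara et al., 2022b; Chen et al., 2023), or that the state can be decoded from past ones (Efroni et al., 2022; Zhang et al., 2024). Additive Gaussian noise, however small, guarantees neither property. This leaves a basic question open:

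> *How accurate must a sensor be for high-dimensional latent variable dynamics to remain **learnable** with **no observability assumption**?*

We call a family learnable if polynomially many episodes suffice to compete with the best history-dependent policy. Having no observability assumption means that only the noise covariances are constrained. The next-state distributions may overlap arbitrarily.

We answer the question for Gaussian noise. Our contributions are as follows.

- We show that, on the beliefs generated by a latent variable model, the sensor has an approximate inverse whose norm has no explicit dependence on the dimension (Section 3).
- We prove that optimistic maximum likelihood learns with $e^{O(K)}$ times polynomially many episodes, where $K=d\tau^4/\sigma^4$. The result allows general covariances and infinite latent spaces (Theorem 1).
- We prove a lower bound of order $e^{\Omega(K)}$ for long horizons (Theorem 2). Together, the bounds locate the threshold up to a constant factor (Corollary 3).

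## 2 Preliminaries

### 2.1 Control from Noisy Measurements

We consider horizon $H$ and $A$ actions. A model $M$ consists of a law for $u_1\in\mathbb R^d$ and Markov kernels $F_h$. It generates
$$s_h=u_h+w_h,\qquad y_h=s_h+v_h,\qquad u_{h+1}\sim F_h(\cdot|s_h,a_h),$$
with independent noises $w_h\sim\mathcal N(0,\Sigma_w)$ and $v_h\sim\mathcal N(0,\Sigma_v)$. The agent observes $y_h$ only. Given the history $x_h=(y_1,a_1,\dots,y_{h-1},a_{h-1})$, a policy draws $a_h\sim\pi_h(\cdot|x_h,y_h)$.

Let $P^{M,\pi}$ be the law of the observed trajectory. The total reward is a known function of this trajectory with values in $[0,1]$, and $V_M^\pi$ is its mean. A star marks the true model $M^*$. A policy is $\varepsilon$-optimal if its value in $M^*$ is at least $V^*-\varepsilon$, where $V^*=\max_\pi V^\pi_{M^*}$.

Throughout, $0\prec\Sigma_v\preceq\Sigma_w$. Let $1\ge\kappa_1\ge\dots\ge\kappa_d>0$ be the eigenvalues of $\Sigma_w^{-1}\Sigma_v$, and set
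$$K=\sum_{i}\kappa_i^2,\qquad K_-=\max_k k\kappa_k^2 .$$
Then $K/(1+\log d)\le K_-\le K$. In the isotropic case $\Sigma_w=\sigma^2I$, $\Sigma_v=\tau^2I$, both equal $d\tau^4/\sigma^4$.

We write $g_t=\mathcal N(0,\Sigma_w+t\Sigma_v)$. The norm $\|\cdot\|$ of a signed measure is its total variation, so a probability measure has norm one.

### 2.2 Latent Variable Dynamics

The state transition is $T_h(\cdot|s,a)=F_h(\cdot|s,a)*g_0$. A latent variable model has
$$F_h(\cdot|s,a)=\int_{\mathcal Z}p_h(z|s,a)\,\nu_h(\cdot|z)\,dz ,$$
where the $\nu_h(\cdot|z)$ are arbitrary probability measures. Thus $T_h$ is linear in the feature $p_h(\cdot|s,a)$ (Ren et al., 2023). Its rank is at most $|\mathcal Z|$ when $\mathcal Z$ is finite.

## 3 Latent Variable Models as Approximately Observable Systems

We apply the linear view of Ren et al. (2023) to two latent variables. The variable $z$ controls exploration, as in their work. The noiseless state $u$ controls observability. If $\mu$ is the conditional law of $u_h$ given $x_h$, then
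$$\mathrm{Law}(s_h|x_h)=\mu*g_0,\qquad \mathrm{Law}(y_h|x_h)=\mu*g_1. \tag{1}$$
The belief and the measurement law are linear images of the same feature $\mu$. An approximate linear relation between $g_0$ and $g_1$ therefore transfers to every history of every model.

**Failure of Exact Inversion.** Take $d=1$ and $\nu(du|\pm)=(1\pm\sin\omega u)\,\mathcal N(0,1)(du)$. After adding noise of variance $t$, the difference of these two laws is
$$2e^{-\omega^2t/(2+2t)}\sin\!\Big(\frac{\omega s}{1+t}\Big)\,\mathcal N(0,1+t)(ds).$$
Its norm at $t=\sigma^2$, divided by its norm at $t=\sigma^2+\tau^2$, diverges as $\omega\to\infty$. Further measurements do not help if later transitions ignore the state. So the inverse of the sensor has no uniform bound, even at rank two.

**Deconvolution by Adding Noise.** Adding more noise to a measurement turns $g_1$ into $g_t$ for any $t\ge1$. We extrapolate from $t\in[1,2]$ back to $t=0$. For every $\eta\in(0,1]$, Lemma 8 gives a signed measure $D$ with
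$$\|g_0-D*g_1\|\le\eta,\qquad \|D\|\le\Lambda\eta^{-8},\qquad \Lambda:=8\cdot3^8e^{32K}. \tag{2}$$
By (1), convolution with $D$ recovers any belief from its measurement law to accuracy $\eta$.

**Multi-step Reconstruction.** A small $\eta$ amplifies statistical errors. We reduce this effect by propagating the recovered belief through the model and correcting it with $m-1$ further measurements, using progressively coarser deconvolutions. Each correction damps the errors amplified by earlier ones. The exponent of the amplification then decays geometrically in $m$ (Lemma 5).

### 3.1 Reinforcement Learning from Noisy Measurements

These constructions are needed only in the analysis. The learner is the optimistic maximum likelihood algorithm of Liu et al. (2022). Let $\pi^{[h]}$ follow $\pi$ before step $h$ and act uniformly from step $h$ onward.

**Algorithm 1.** *Input:* model class $\mathcal P$, number of rounds $N$, and $\beta=2\log(|\mathcal P|/\delta)$. For $n=1,\dots,N$:

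1. Let $\mathcal P_n$ contain the models whose log-likelihood on all past episodes is within $\beta$ of the maximum.
2. Choose $(M_n,\pi_n)$ to maximize $V_M^\pi$ over $M\in\mathcal P_n$ and all policies.
3. For each $h\in[H]$, collect one episode with $\pi_n^{[h]}$.

*Return* the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_N$.

## 4 Theoretical Analysis

We use two assumptions familiar from fully observed representation learning.

**Assumption 1 (Realizability).** $\mathcal P$ is a finite class of models of the form in Section 2.1, and $M^*\in\mathcal P$.

**Assumption 2 (Approximate Rank).** For each $h$, there are finite signed measures $\mu_{h,1},\dots,\mu_{h,r}$ and a measurable $\phi_h(s,a)\in\mathbb R^r$ such that
$$\Big\|T_h^*(\cdot|s,a)-\sum_j\phi_{h,j}(s,a)\mu_{h,j}\Big\|\le\varepsilon_0\quad\text{for all }(s,a).$$

*Remark 1.* The learner knows neither $\phi_h$ nor $\mu_h$. The case $\varepsilon_0=0$ means rank at most $r$. Positive $\varepsilon_0$ covers infinite latent spaces under each eigendecay condition of Ren et al. (2023); see Appendix B.1.

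**Theorem 1 (Upper Bound, Informal).** *For rank $r$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability $1-\delta$ using*
$$\min\{e^{O(K)},A^H\}\cdot\mathrm{poly}\big(r,A,H,\log(|\mathcal P|/\delta),1/\varepsilon\big)$$
*episodes. For fixed $A$, it suffices to use $e^{O(K)}\,\widetilde O\big(rH^3\log(|\mathcal P|/\delta)/\varepsilon^2\big)$ episodes.*

*Remark 2.* The formal statement is Theorem 4. The dimension enters only through $K$. Candidate models may also have different noise covariances, provided each satisfies $0\prec\Sigma_v\preceq\Sigma_w$. The same proof applies with the largest $K$ in the class.

**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. For any $\Sigma_w,\Sigma_v$ as above and any $A,H\ge2$, there are a reward function and a class of $A^{H-1}$ latent variable models with $|\mathcal Z|=2$ such that any learner that returns a $\frac12$-optimal policy with probability at least $\frac12$ in each model, using $N$ episodes, has*
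$$N+1\ge\tfrac1{50}\min\big\{A^{H-1},\,e^{cK_-}/H\big\}.$$
*In the isotropic case, the functions $s\mapsto p_h(z|s,a)$ are smooth and $(1/\tau)$-Lipschitz.*

**Corollary 3 (Threshold).** *Consider isotropic noise with scales $\tau_d\le\sigma_d$. Rank-$r$ models can be learned with success probability $\frac12$ from $\mathrm{poly}(d,r,A,H,\log|\mathcal P|,1/\varepsilon)$ episodes if and only if $\tau_d/\sigma_d=O((\log d/d)^{1/4})$ as $d\to\infty$.*

*Proof.* The condition says $K=O(\log d)$, so Theorem 1 gives sufficiency. If it fails, $K/\log d\to\infty$ along a subsequence. Take $A=2$ and $H=d+1$ in Theorem 2. All parameters are $O(d)$, while $\min\{2^d,e^{cK}/(d+1)\}$ is superpolynomial along that subsequence. ∎

*Remark 3.* A sensor with $\tau=\sigma d^{-1/5}$ is far more accurate than the process noise, yet it can force $\exp(\Omega(d^{1/5}))$ episodes. The dynamics can store a bit in a code that survives the process noise but becomes almost invisible after slightly more noise. The deconvolution (2) rules out such codes when $K$ is small.

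## 5 Related Work

The closest guarantee is that of Chen et al. (2023), which improves on Wang et al. (2022). For rank-$r$ POMDPs, it is $\widetilde O(rA^{2m-1}H^2\nu^2\log|\mathcal P|/\varepsilon^2)$, where $\nu$ bounds an inverse of the $m$-step emission operator. Section 3 shows that $\nu$ is unbounded on our class. Theorem 1 removes this parameter, and Theorem 2 shows that its replacement by $e^{\Theta(K)}$ is necessary for isotropic noise.

Other general results impose related inverse or decodability conditions (Jin et al., 2020; Golowich et al., 2022; Liu et al., 2023; Zhang et al., 2024). Gaussian sensors have been analyzed for linear dynamics (e.g., Zheng et al., 2021). Ren et al. (2022) exploit Gaussian process noise for nonlinear dynamics, with the state observed.

Several ingredients of our proofs come from earlier work. The telescoping and potential arguments adapt those of Liu et al. (2022), Uehara et al. (2022a) and especially Chen et al. (2023). Adding noise and extrapolating is the SIMEX idea of Cook and Stefanski (1994). Moitra and Saks (2013) used complex analysis to bound approximate inverses of noise channels. Our recursion resembles the observer of Luenberger (1964).

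The lower bound combines a combination lock (Krishnamurthy et al., 2016) with a wiretap code (Wyner, 1975; Yang et al., 2019), built by the soft covering argument of Han and Verdú (1993). To our knowledge, the dimension-free bound (2), its use for multi-step reconstruction, and the resulting threshold for RL are new.

## 6 Conclusion

Under isotropic Gaussian noise, the quantity $d\tau^4/\sigma^4$ determines whether latent variable dynamics remain learnable from measurements. The result is statistical, and we do not claim that Algorithm 1 is computationally efficient. The best constant in the exponent remains open, as does the gap of at most $1+\log d$ between $K_-$ and $K$ for anisotropic noise.

## A Technical Background

After a linear change of coordinates, we assume $\Sigma_w=I$ and $\Sigma_v=\mathrm{diag}(\kappa_i)$.

A signed kernel $R$ has norm at most $\Gamma$ if $\|R(\xi,\cdot)\|\le\Gamma$ for every input $\xi$. It then maps a signed measure $Q$ to a measure $QR$ with $\|QR\|\le\Gamma\|Q\|$. Markov kernels have norm one, and convolution with $D$ has norm $\|D\|$.

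Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. This distance decreases under marginalization, and $\|P-Q\|\le2\,\mathrm{Hel}(P,Q)$. For joint laws of a pair $(x,\xi)$,
$$\mathbb E_{x\sim P}\,\mathrm{Hel}^2\big(P(\cdot|x),Q(\cdot|x)\big)\le4\,\mathrm{Hel}^2(P,Q). \tag{3}$$
Indeed, the left side is the squared distance from $P$ to $P(dx)Q(d\xi|x)$, and the latter is within $\mathrm{Hel}(P,Q)$ of $Q$.

We use two classical facts.

- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Hermite's formula.** Let $f$ be holomorphic near a closed disc whose interior contains $0$ and distinct nodes $t_0,\dots,t_q$. Let $\sum_jc_jf(t_j)$ be the value at $0$ of its Lagrange interpolant. Integrating over the boundary,
$$f(0)-\sum_jc_jf(t_j)=\frac1{2\pi i}\oint\frac{f(t)}{t}\prod_{j=0}^q\frac{-t_j}{t-t_j}\,dt .$$

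## B Main Proof

### B.1 Technical Conditions

**Features of Histories.** Let $b^M(x)$ be the law of $s_h$ given $x_h=x$ in model $M$. It does not depend on the policy. Gaussian densities are positive, so Bayes' rule defines it for every history.

Suppose $\varepsilon_0\le1$. Replace the measures in Assumption 2 by an Auerbach basis of their span, padded with zeros if needed. Then $\|\mu_{h,j}\|\le1$ and $|\phi_{h,j}|\le2$. For $h\ge2$, put $\phi(x_h)=\mathbb E[\phi_{h-1}(s_{h-1},a_{h-1})|x_h]$. Averaging Assumption 2, and dropping the step index, gives
$$\Big\|b^*(x)-\sum_j\phi_j(x)\mu_j\Big\|\le\varepsilon_0,\qquad\|\phi(x)\|_2^2\le4r. \tag{4}$$
For $h=1$, (4) holds with the initial state law as the only basis element.

**Infinite Latent Spaces.** Suppose $\mathcal Z$ has finite volume and $p_h^*(\cdot|s,a)$ lies in the unit ball of a reproducing kernel Hilbert space with Mercer eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Projection on the first $r$ eigenfunctions has $L_2$ error at most $\sqrt{\lambda_{r+1}}$. Hence Assumption 2 holds with $\varepsilon_0^2=\mathrm{vol}(\mathcal Z)\lambda_{r+1}$. We obtain $\varepsilon_0\le N^{-1/2}$ with:

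- $r$ equal to the number of nonzero eigenvalues, for a finite spectrum;
- $r=O(N^{1/\alpha})$, if $\lambda_j=O(j^{-\alpha})$ with $\alpha>1$;
- $r=O((\log N)^{1/\alpha})$, if $\lambda_j=O(e^{-c'j^\alpha})$ with $\alpha,c'>0$.

In each case, Theorem 4 with a sufficiently large constant $m$ gives $e^{O(K)}$ times polynomial sample complexity.

### B.2 Proof of the Upper Bound

**Theorem 4 (Upper Bound, Formal).** *Let Assumptions 1 and 2 hold with $\varepsilon_0\le N^{-1/2}$, and let $\delta\le\frac12$. Set $\gamma_m=(8/9)^m$ and $\Gamma=m\Lambda N^{\gamma_m/2}$. With probability at least $1-\delta$, for every integer $m\ge1$,*
$$V^*-V^{\hat\pi}_{M^*}\le28H\Gamma\sqrt{\frac{rA^m\beta\log(1+4rN)}{N}} .$$
*For $m=H$, the bound also holds with $\Gamma=1$.*

The choices $m=10$, for which $\gamma_m<1/3$, and $m=H$ give the first claim of Theorem 1. For the second, take $N\ge3$ and $m=\lceil9\log\log N\rceil$. Then $N^{\gamma_m}\le e$ and $A^m\le A(\log N)^{9\log A}$. The algorithm uses $HN$ episodes.

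**Notation.** Let $x$ be a step-$h$ history and $b$ a finite signed measure on states. Write $P^{M,\pi}_{x,b}$ for the signed law of the trajectory that begins with $x$, draws $s_h$ from $b$, and continues under $M$ and $\pi$. It is linear in $b$, and its norm is at most $\|b\|$.

**Lemma 5 (Reconstruction).** *For every $M\in\mathcal P$, policy $\pi$ and $h\in[H]$, there is a signed kernel $R_h=R_h^{M,\pi}$ from trajectories to trajectories such that:*

*(a) $R_h$ has norm at most $\Gamma$ and reads its input only up to $y_{\min(h+m-1,H)}$.*

*(b) $\|QR_h-Q\|\le\Gamma/\sqrt N$ whenever $Q=P^{M,\pi}_{x,\mu*g_0}$ for a step-$h$ history $x$ and a probability measure $\mu$.*

*(c) $P^{*,\pi}R_H=P^{*,\pi}$.*

*Proof.* If $h+m-1\ge H$, let $R_h$ keep its input through $y_H$ and redraw $a_H$ from $\pi$. This kernel has norm one and makes no error. It proves (c) and covers the case $m=H$, $\Gamma=1$.

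Otherwise, set $\eta_j=N^{-\gamma_{j-1}/18}$ for $j\in[m]$. Let $D_j$ satisfy (2) with $\eta=\eta_j$, and put $B_j=g_0-D_j*g_1$. For an input measure $Q$, let $Y_j$ be its marginal on $(x_{h+j-1},y_{h+j-1})$. Starting from $\hat U_1=0$, define
$$\hat S_j=Y_j*D_j+\hat U_j*B_j ,$$
where convolution acts on the last $\mathbb R^d$ component. Regard $\hat S_j$ as a signed law of $(x_{h+j-1},s_{h+j-1})$. Push it through one step of $M$ and $\pi$ to obtain a signed law $\hat U_{j+1}$ of $(x_{h+j},u_{h+j})$. Finally, obtain $QR_h$ by pushing $\hat S_m$ through $M$ and $\pi$ to the end of the episode. All operations are sums and compositions of signed kernels.

We have $\|\hat S_j\|\le\Lambda\eta_j^{-8}\|Q\|+\eta_j\|\hat S_{j-1}\|$, with $\hat S_0=0$. Also,
$$\eta_j^{-8}=N^{\gamma_j/2},\qquad\prod_{i=j+1}^m\eta_i=N^{-(\gamma_j-\gamma_m)/2}.$$
Unrolling the recursion gives $\|\hat S_m\|\le m\Lambda N^{\gamma_m/2}\|Q\|$, which proves (a).

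For $Q$ as in (b), let $U_j$ and $S_j$ be the actual laws of $(x_{h+j-1},u_{h+j-1})$ and $(x_{h+j-1},s_{h+j-1})$. By (1), $S_j=U_j*g_0$ and $Y_j=U_j*g_1$. Thus $S_j=Y_j*D_j+U_j*B_j$, and
$$S_j-\hat S_j=(U_j-\hat U_j)*B_j .$$
Since $\|U_1-\hat U_1\|=1$ and Markov kernels do not increase norms, the final error is at most $\prod_j\eta_j=N^{-(1-\gamma_m)/2}\le\Gamma/\sqrt N$. ∎

**Lemma 6 (Error Decomposition).** *Fix $M\in\mathcal P$. Let $e_h(x)$ be the Hellinger distance between the laws of the remaining trajectory in $M^*$ and $M$, given $x_h=x$, under uniform actions. Write $e_1$ for its value at the empty history. There are seminorms $\psi_1,\dots,\psi_{H-1}$ on finite signed measures such that:*

*(a) $\psi_h(b)\le2\Gamma\|b\|$.*

*(b) $\psi_h(b^*(x))\le4\Gamma A^{m/2}e_h(x)+2\Gamma/\sqrt N$ for every $x$.*

*(c) For every $\pi$, with expectations taken in $M^*$,*
$$\|P^{*,\pi}-P^{M,\pi}\|\le2\Gamma A^{m/2}e_1+\frac{\Gamma}{\sqrt N}+\sum_{h<H}\mathbb E^\pi\psi_h(b^*(x_h)).$$

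*Proof.* Define
$$\psi_h(b)=\sup_{\pi,x'}\big\|P^{*,\pi}_{x',b}\,(R_{h+1}^{M,\pi}-R_h^{M,\pi})\big\|,$$
where $x'$ ranges over step-$h$ histories. This is a supremum of seminorms, and Lemma 5(a) gives (a).

For (b), fix $x,x',\pi$. Put $Q^*=P^{*,\pi}_{x',b^*(x)}$ and $Q=P^{M,\pi}_{x',b^M(x)}$. Lemma 5(b) applies to $Q$ at step $h$ by (1). It also applies at step $h+1$, after conditioning on $(y_h,a_h)$ and averaging. Hence $\|Q(R_{h+1}-R_h)\|\le2\Gamma/\sqrt N$.

Both kernels read only $x'$ and the window from $y_h$ to $y_{\min(h+m,H)}$, which contains $\ell\le m$ actions. The window densities of $Q^*$ and $Q$ are each a policy-independent factor times a common product of action probabilities. This product is at most one, and it equals $A^{-\ell}$ for uniform actions. The squared Hellinger distance on the window is therefore at most $A^me_h(x)^2$. It follows that
$$\|(Q^*-Q)(R_{h+1}-R_h)\|\le2\Gamma\cdot2A^{m/2}e_h(x),$$
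which proves (b).

For (c), Lemma 5(c) gives
$$P^{*,\pi}-P^{M,\pi}=(P^{*,\pi}-P^{M,\pi})R_1+(P^{M,\pi}R_1-P^{M,\pi})+\sum_{h<H}P^{*,\pi}(R_{h+1}-R_h).$$
The window argument bounds the first term, and Lemma 5(b) bounds the second. For the remaining terms, write $P^{*,\pi}=\mathbb E^\pi\big[P^{*,\pi}_{x_h,b^*(x_h)}\big]$ and use the definition of $\psi_h$. ∎

Let $\psi_{n,h}$ and $e_{n,h}$ denote these objects for $M=M_n$. Define
$$C_{n,h}=\mathbb E^{\pi_n}[\phi(x_h)\phi(x_h)^\top],\qquad\Phi_{n,h}=\tfrac1rI+\sum_{i<n}C_{i,h}.$$

**Lemma 7 (One Step Back Inequality for Beliefs).** *On the event of Lemma 9, for all $n\le N$ and $h<H$,*
$$\mathbb E^{\pi_n}\psi_{n,h}(b^*(x_h))\le18\Gamma\sqrt{A^m\beta\,\min\{1,\operatorname{tr}(\Phi_{n,h}^{-1}C_{n,h})\}}+\frac{2\Gamma}{\sqrt N}.$$

*Proof.* Let $\tilde\psi(v)=\psi_{n,h}(\sum_jv_j\mu_j)$ for $v\in\mathbb R^r$. By (4) and Lemma 6(a),
$$|\tilde\psi(\phi(x))-\psi_{n,h}(b^*(x))|\le2\Gamma/\sqrt N. \tag{5}$$
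Lemma 6(b) then gives $\tilde\psi(\phi(x))\le4\Gamma(A^{m/2}e_{n,h}(x)+N^{-1/2})$. Lemma 9 and (3) give $\sum_{i<n}\mathbb E^{\pi_i}e_{n,h}(x_h)^2\le8\beta$. Consequently,
$$\sum_{i<n}\mathbb E^{\pi_i}\tilde\psi(\phi(x_h))^2\le32\Gamma^2(8A^m\beta+1).$$

For any $v$, the Hahn–Banach theorem provides $w$ with $\langle w,v\rangle=\tilde\psi(v)$ and $|\langle w,\cdot\rangle|\le\tilde\psi$. In particular, $|w_j|\le2\Gamma$. As $\beta\ge1$,
$$w^\top\Phi_{n,h}w\le4\Gamma^2+32\Gamma^2(8A^m\beta+1)\le18^2\Gamma^2A^m\beta .$$
Cauchy–Schwarz yields $\tilde\psi(v)\le18\Gamma\sqrt{A^m\beta\,v^\top\Phi_{n,h}^{-1}v}$. Set $v=\phi(x_h)$ and apply Jensen's inequality. The minimum with one is valid because $\tilde\psi(\phi(x))\le4\Gamma$. Now use (5). ∎

*Proof of Theorem 4.* Work on the event of Lemma 9, which does not depend on $m$. Since $M^*\in\mathcal P_n$, optimism gives
$$V^*-V^{\pi_n}_{M^*}\le V^{\pi_n}_{M_n}-V^{\pi_n}_{M^*}\le\|P^{*,\pi_n}-P^{M_n,\pi_n}\|.$$
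We sum Lemma 6(c) over $n$.

Every round contains an episode with uniform actions throughout, so $(n-1)e_{n,1}^2\le2\beta$. Together with $e_{n,1}^2\le2$, this gives $e_{n,1}\le2\sqrt{\beta/n}$. The first two terms of Lemma 6(c) therefore sum to at most $9\Gamma\sqrt{A^m\beta N}$.

For positive semidefinite $B$, we have $\min\{1,\operatorname{tr}B\}\le2\log\det(I+B)$. Telescoping and using $\operatorname{tr}C_{n,h}\le4r$,
$$\sum_{n\le N}\min\{1,\operatorname{tr}(\Phi_{n,h}^{-1}C_{n,h})\}\le2\log\det(r\Phi_{N+1,h})\le2r\log(1+4rN).$$
By Lemma 7 and Cauchy–Schwarz, each $h<H$ contributes at most $28\Gamma\sqrt{rA^m\beta N\log(1+4rN)}$. Adding the contributions and dividing by $N$ proves the theorem. ∎

### B.3 Proof of the Lower Bound

Choose $k$ with $k\kappa_k^2=K_-$, and put $\kappa=\kappa_k$. Take $\nu_0,\nu_1$ and $G$ from Lemma 10, with error $\zeta=6e^{-cK_-}$. Embed $\nu_0,\nu_1$ in the first $k$ coordinates and set the other coordinates to zero. The sensor variance in each of the first $k$ coordinates is at least $\kappa$. Additional convolution does not increase norms, so $\|(\nu_1-\nu_0)*g_1\|$ is at most the third error term in Lemma 10.

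**The Models.** For each sequence $\theta$ of $H-1$ actions, define $M_\theta$ as follows. Start from $z_1=1$. For $h<H$, draw $u_h\sim\nu_{z_h}$ and set
$$z_{h+1}=\mathbf 1\{a_h=\theta_h\}\,\mathbf 1\{(s_h)_{1:k}+\xi_h\in G\},\qquad\xi_h\sim\mathcal N(0,\tfrac\kappa2I_k),$$
with fresh independent $\xi_h$. At the last step, $u_H$ has first coordinate $3(2z_H-1)$ and is otherwise zero. The reward is the indicator that the first coordinate of $y_H$ is positive. Since $1+\kappa_1\le2$, it equals $z_H$ with probability at least $0.98$.

These are binary latent variable models. The function $p_h(1|\cdot,a)$ is a Gaussian smoothing of an indicator, so it is smooth and $(\pi\kappa)^{-1/2}$-Lipschitz. In the original isotropic coordinates, this constant is at most $1/\tau$.

**Comparison with an Ideal Lock.** In the ideal lock, $y_1,\dots,y_{H-1}$ are independent draws from $\nu_0*g_1$, and $z_H=\mathbf 1\{a_{1:H-1}=\theta\}$. The last measurement is generated as above.

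We pass from $M_\theta$ to this lock in two steps. First, replace the indicator of $G$ by $z_h$. At each step, these differ with probability at most the sum of the first two errors in Lemma 10. After this replacement, $z_h$ is a function of past actions, and $y_h$ has conditional law $\nu_{z_h}*g_1$ for $h<H$. Second, replace that law by $\nu_0*g_1$, at a cost per step of at most the third error.

Thus, for every policy, an episode of $M_\theta$ can be coupled to an ideal episode with failure probability at most $H\zeta$. In particular, playing $\theta$ has value at least $0.98-H\zeta$.

**Counting Keys.** Run the learner for $N$ episodes, and then run its output $\hat\pi$ once. Consider the null version of the ideal lock, in which $z_H=0$ always. At most $N+1$ action sequences are played. Hence some $\theta$ is played with probability at most $(N+1)A^{1-H}$.

The ideal lock for this $\theta$ agrees with the null version until $\theta$ is played. Coupling all $N+1$ episodes gives
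$$\mathbb E\,V^{\hat\pi}_{M_\theta}\le0.02+(N+1)(A^{1-H}+H\zeta).$$
The learner's guarantee gives $\mathbb E\,V^{\hat\pi}_{M_\theta}\ge\frac12(0.48-H\zeta)$. Therefore,
$$0.22\le(N+1)\big(A^{1-H}+9He^{-cK_-}\big),$$
which proves Theorem 2. ∎

## C Auxiliary Lemmas

**Lemma 8 (Dimension-Free Deconvolution).** *For every $\eta\in(0,1]$, there is a signed measure $D$ satisfying (2).*

*Proof.* For $\operatorname{Re}t>-1$, the density of $g_t$ extends holomorphically in $t$ as
$$g_t(x)=\prod_i\big(2\pi(1+t\kappa_i)\big)^{-1/2}\exp\Big(-\frac{x_i^2}{2(1+t\kappa_i)}\Big).$$
Gaussian integration gives
$$\int|g_t(x)|\,dx=\prod_i\Big(\frac{|1+t\kappa_i|}{\operatorname{Re}(1+t\kappa_i)}\Big)^{1/2}.$$

On the circle $|t-2|=8/3$, write $1+t\kappa_i=(1+2\kappa_i)(1+\zeta_i)$, where
$$|\zeta_i|=\frac{8\kappa_i}{3(1+2\kappa_i)}\le\min\Big\{\frac89,\frac{8\kappa_i}3\Big\}.$$
The argument of $1+\zeta_i$ has absolute value at most $\arcsin|\zeta_i|$. Using $-\log(1-x)\le2x$ on $[0,64/81]$, we obtain on this circle
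$$\int|g_t|\le\prod_i(1-|\zeta_i|^2)^{-1/4}\le\exp\Big(\frac12\sum_i|\zeta_i|^2\Big)\le e^{4K}.$$

Take nodes $t_j=1+j/q$ for $0\le j\le q$, and let $c_j$ be their Lagrange weights at $0$. Define
$$D=\sum_jc_j\,\mathcal N\big(0,(t_j-1)\Sigma_v\big),$$
where the $j=0$ Gaussian is a point mass. Then $D*g_1=\sum_jc_jg_{t_j}$.

On the circle, $|t|\ge2/3$ and $|t-t_j|\ge t_j+2/3\ge4t_j/3$. Apply Hermite's formula for each $x$, and integrate its absolute value over $x$:
$$\|g_0-D*g_1\|\le4(3/4)^{q+1}e^{4K}=3(3/4)^qe^{4K}.$$
The weights satisfy
$$|c_j|=\frac{\prod_{i\ne j}(q+i)}{j!\,(q-j)!}\le\binom{2q}{q}\binom qj ,$$
so $\|D\|\le8^q$. Choose $q=\lceil\log(3e^{4K}/\eta)/\log(4/3)\rceil$. The error is then at most $\eta$. Since $(4/3)^8>8$, we also have $8^q\le8(3e^{4K}/\eta)^8=\Lambda\eta^{-8}$. ∎

**Lemma 9 (Likelihood Sets).** *With probability at least $1-\delta$, for every $n$, we have $M^*\in\mathcal P_n$ and*
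$$\sum_{i<n}\sum_{h\le H}\mathrm{Hel}^2\big(P^{*,\pi_i^{[h]}},P^{M,\pi_i^{[h]}}\big)\le2\beta\quad\text{for all }M\in\mathcal P_n .$$

*Proof.* We include the standard argument. Let $L_n(M)$ be the log-likelihood ratio of $M$ to $M^*$ before round $n$, and let $W_n(M)$ be the displayed sum. In each episode, the square root of the likelihood ratio has conditional mean $1-\mathrm{Hel}^2/2\le e^{-\mathrm{Hel}^2/2}$. Thus $\exp((L_n+W_n)/2)$ is a nonnegative supermartingale starting at one.

Ville's inequality and a union bound give $L_n(M)+W_n(M)\le\beta$ for all $n$ and $M$, with probability at least $1-\delta$. This implies $M^*\in\mathcal P_n$. Every $M\in\mathcal P_n$ has $L_n(M)\ge-\beta$, and hence $W_n(M)\le2\beta$. ∎

**Lemma 10 (Hiding One Bit).** *Let $\kappa\in(0,1]$ and $\mathcal N_t=\mathcal N(0,tI_k)$. Put $t_1=1+\kappa/2$, $t_2=1+\kappa$ and $c=1/18432$. There are probability measures $\nu_0,\nu_1$ on $\mathbb R^k$ and a Borel set $G$ such that*
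$$(\nu_0*\mathcal N_{t_1})(G)+(\nu_1*\mathcal N_{t_1})(G^c)+\|(\nu_1-\nu_0)*\mathcal N_{t_2}\|\le6e^{-ck\kappa^2}.$$

*Proof.* Let $\nu_0=\mathcal N_1$. For $t\in[1,2]$, define
$$\imath_t(u,y)=\log\frac{\mathcal N_t(y-u)}{\mathcal N_{1+t}(y)},\qquad I_t=\frac k2\log(1+1/t).$$
Suppose $u\sim\nu_0$ and, independently, $y-u\sim\mathcal N_t$. Each coordinate contributes $(X^2-Z^2)/2$ to $\imath_t-I_t$, where $X,Z$ are standard Gaussians with correlation $\sqrt{t/(1+t)}$. Factoring the difference of squares shows that this is $(1+t)^{-1/2}$ times a product of two independent standard Gaussians. For $|\lambda|\le1$,
$$\mathbb E\,e^{\lambda(\imath_t-I_t)}=\Big(1-\frac{\lambda^2}{1+t}\Big)^{-k/2}\le e^{k\lambda^2/2}.$$

Set $\Delta=k\kappa/96$ and $\alpha=e^{-\Delta^2/(2k)}=e^{-ck\kappa^2}$. By Chernoff's bound, each of the events $\imath_t>I_t+\Delta$ and $\imath_t<I_t-\Delta$ has probability at most $\alpha$. Also $e^{-\Delta/2}\le\alpha$, and
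$$I_{t_1}-I_{t_2}=\int_{t_1}^{t_2}\frac{k\,dt}{2t(1+t)}\ge\frac{k\kappa}{24}=4\Delta .$$

Draw $L=\lceil e^{I_{t_2}+2\Delta}\rceil\le2e^{I_{t_1}-2\Delta}$ independent codewords $u^1,\dots,u^L$ from $\nu_0$. Let $\nu_1$ be their empirical measure, and set
$$G=\{y:\imath_{t_1}(u^l,y)\ge I_{t_1}-\Delta\text{ for some }l\}.$$
We bound the three errors in expectation over the codewords.

1. For each $u$, the variable $e^{\imath_{t_1}(u,y)}$ has mean one when $y\sim\mathcal N_{1+t_1}$. Markov's inequality and a union bound show that the first error is at most $Le^{-I_{t_1}+\Delta}\le2\alpha$.
2. The transmitted codeword itself places $y$ in $G$ unless $\imath_{t_1}<I_{t_1}-\Delta$. The second error therefore has mean at most $\alpha$.
3. The third error equals $\mathbb E_{y\sim\mathcal N_{1+t_2}}\big|L^{-1}\sum_le^{\imath_{t_2}(u^l,y)}-1\big|$. For fixed $y$, the summands are independent with mean one. Split each according to whether $\imath_{t_2}\le I_{t_2}+\Delta$, and center both parts. The average of the lower parts has variance at most $e^{I_{t_2}+\Delta}/L\le e^{-\Delta}$, so it contributes at most $\alpha$. The upper parts contribute at most twice their mean, which by a change of measure is at most $2\alpha$.

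The expected total is at most $6\alpha$, so some choice of codewords satisfies the claim. ∎
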